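\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\fail}{fail}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Maj}{Maj}

\title{A Quantitative Arrow Theorem for\\ Value-Based Argumentation Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In value-based argumentation, a ranking of values matters only on the pairs of values that are joined by an attack. These conflicts form a graph, which may be sparse and have no short cycles. We ask how likely it is that a group voting on each conflict separately obtains an outcome that some ranking justifies. We assume that individual rankings are independent and uniform, and that each vote treats its two values symmetrically. For a neutral rule we show that, on every graph, the probability of failure is governed by the generating function of the cycles, up to an arbitrarily small change of its argument. We then consider debates on $m$ values in which each value has $o(m)$ conflicts. There, a rule that succeeds with non-vanishing probability must be close to a dictatorship or an inverse dictatorship on all but linearly many conflicts. For large groups, four conflicts per value on average make every anonymous rule fail with high probability, while with three there are frameworks on which majority succeeds with high probability. With $d$ conflicts per value, the largest distance from (inverse) dictatorship that a successful neutral rule can have is $e^{-d}$, up to a factor polynomial in $d$.
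\end{abstract}

\section{Introduction}

A group that has debated an issue is expected to give reasons for its position. In value-based argumentation \cite{BC03}, an extension of Dung's model \cite{Dung95}, such a reason has a definite form. It is a ranking of the values behind the arguments, and it explains why some attacks succeed and others do not. A group that votes on the attacks one at a time may reach a position for which no such ranking exists.

Lisowski, Doutre and Grandi \cite{LDG19} proved that this cannot be ruled out: every unanimous and independent rule that always returns a justifiable attack relation is dictatorial. They asked which classes of argumentation problems escape their negative results, and what can be gained from rules designed for a particular framework.

Their proof uses three values that are all in conflict with each other. In a large debate, however, a value may be in conflict with only a few others, and every cycle of conflicts may be very long. Each such cycle is very unlikely to cause trouble, but there can be exponentially many of them, and they overlap. In this paper we determine which of these two effects prevails.

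\paragraph{Our contribution}
We work under impartial culture, with rules that decide each conflict independently and without bias towards either value. A rule may use different voting functions on different conflicts, and it is \emph{neutral} if it does not. Let $G$ be the graph of conflicts, with $m$ values, and let $Z_G(t)=\sum_C t^{|C|}$, the sum running over its cycles. To each voting function $f$, other than a dictatorship or its inverse, we attach a number $\lambda=\lambda(f)>0$. We prove that for every $0<t<\lambda$ and \emph{every} framework, the neutral rule based on $f$ satisfies
\[
c\,\min\{1,Z_G(t)\}\;\le\;\Pr[\text{the outcome is not justifiable}]\;\le\;\lambda^{-2}Z_G(\lambda),
\]
where $c>0$ depends only on $t$ and $\lambda$. Our main result, Theorem~\ref{thm:main}, also covers rules that are not neutral, and it gives conditions under which failure is almost certain.

Suppose now that the maximum degree of $G$ is $o(m)$, and that a rule gives a justifiable outcome with probability bounded away from zero. We obtain the following, uniformly in the number of agents.
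\begin{itemize}
\item For each $\varepsilon>0$, on all but $O_\varepsilon(m)$ conflicts the rule is within $\varepsilon$ of a dictatorship or an inverse dictatorship (Corollary~\ref{cor:edges}).
\item Fewer than $1.98m$ conflicts are decided without an influential agent (Corollary~\ref{cor:edges}). So average degree four excludes anonymous rules for large groups. In contrast, majority succeeds with probability close to one on suitable $3$-regular graphs (Theorem~\ref{thm:cubic}).
\item If the rule is neutral and the average degree is at least $d$, then the rule is within $O(d^{5/2}e^{-d})$ of a dictatorship or its inverse. Distance $e^{-d}/2$ is attainable for every integer $d\ge3$ (Theorem~\ref{thm:exp}).
\end{itemize}

\paragraph{Related Work}
Airiau \emph{et al.} \cite{ABEMR17} study when a profile of attack relations can be explained by values. Endriss and Grandi \cite{EG17} and Chen and Endriss \cite{CE19} ask which properties of graphs survive aggregation on every profile. For justifiability, the worst-case question is settled by a theorem of Terao \cite{Terao07} on hyperplane arrangements. Applied to the graphic arrangement of $G$, it shows that unanimous and independent aggregation is dictatorial whenever $G$ is $2$-connected. The worst case therefore does not distinguish one long cycle from a complete graph.

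Quantitative versions of Arrow's theorem are due to Kalai \cite{Kalai02}, Mossel \cite{Mossel12} and Keller \cite{Keller12}. Among functions of low influence, majority asymptotically maximises the probability of a transitive outcome on three alternatives \cite{MOO10}, and that of a Condorcet winner on any fixed number \cite{IM12}. In these works all pairs of alternatives are compared, so every paradox shows up on a triangle. We use Kalai's theorem as an input, and we borrow from \cite{Mossel12} the idea of applying reverse hypercontractivity.

On the combinatorial side, the closest results are those of Alon and Bachmat \cite{AB06} and Nelson \cite{Nelson17}. They show that keeping the edges of a large graph independently, with probability above $1/(d-1)$, leaves a cycle with high probability, if the graph is $d$-regular or has average degree $d$, respectively. In our problem adjacent edges are dependent, and having a directed cycle is not a monotone property. We also use the entropy argument of Alon, Hoory and Linial \cite{AHL02}, and a variant of a Gaussian inequality of Neeman \cite{Neeman14}.

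\paragraph{Paper structure}
Section~2 presents the model. Section~3 proves the main theorem and the resulting impossibilities. Section~4 exhibits sparse frameworks on which voting works, and determines how far from dictatorship a neutral rule can be. Section~5 concludes.

\section{The setting}

We first recall the model of Bench-Capon \cite{BC03}, with linear audiences as in \cite{LDG19}.

\begin{definition}
A \emph{value-based argumentation framework} (VAF) consists of a finite set of arguments, an attack relation on them, a set $V$ of $m$ values, and a map $val$ from arguments to values. An \emph{audience} is a strict linear order $\succ$ on $V$. Its \emph{defeat graph} keeps the attack of $a$ on $b$ unless $val(b)\succ val(a)$. A set of attacks is \emph{justifiable} if it is the defeat graph of some audience.
\end{definition}

\begin{definition}[Value graph]
Two distinct values are \emph{in conflict} if some attack joins arguments with these values. The \emph{value graph} $G$ has vertex set $V$, and its edges are the conflicts. We put $Z_G(t)=\sum_Ct^{|C|}$, where $C$ ranges over the cycles of $G$ and $|C|$ is the number of edges.
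\end{definition}

An orientation of $G$ determines a set of attacks: keep the attack of $a$ on $b$ if the two have the same value, or if their conflict points from $val(a)$ to $val(b)$. Different orientations give different sets, and an orientation extends to an audience exactly when it is acyclic. Hence \emph{the set is justifiable if and only if the orientation has no directed cycle}. Every graph is a value graph: take one argument per vertex and one attack per edge.

\begin{example}\label{ex}
A hospital board debates opening its records to researchers. Four arguments $a,b,c,d$ appeal to knowledge ($K$), privacy ($P$), safety ($S$) and economy ($E$), respectively. Argument $b$ attacks $a$, $c$ attacks $b$, $d$ attacks $c$, and $a$ attacks $d$. The value graph is a $4$-cycle and $Z_G(t)=t^4$. Suppose that three members have the audiences
\[
K\succ P\succ S\succ E,\qquad P\succ S\succ E\succ K,\qquad S\succ E\succ K\succ P.
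\]
Each member keeps one attack, and no two keep the same one. The majority keeps none, which is not justifiable. This is the mechanism of \cite[Proposition~1]{LDG19}.
\end{example}

\subsection{Aggregating defeat graphs}

There are $n$ agents. For a conflict $uv$, let $\xi^{uv}\in\{-1,1\}^n$ have $i$-th entry $1$ when agent $i$ prefers $u$ to $v$. This vector can be read off the agents' defeat graphs.

\begin{definition}[Rule]
A \emph{voting function} is a map $f:\{-1,1\}^n\to\{-1,1\}$ with $f(-\xi)=-f(\xi)$. A \emph{rule} $F$ on $G$ assigns a voting function $f_{uv}=f_{vu}$ to each conflict, and directs the conflict from $u$ to $v$ if $f_{uv}(\xi^{uv})=1$. It is \emph{neutral} if all its voting functions coincide.
\end{definition}

Thus our rules are independent in the sense of \cite{LDG19}, and they favour neither side of a conflict. Some condition of the latter kind is needed, because imposing a fixed audience always gives a justifiable outcome. We assume neither unanimity nor monotonicity.

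\subsection{Random audiences}

The audiences are independent and uniformly distributed. We write $\fail(G,F)$ for the probability that the outcome of $F$ is not justifiable. Paths and cycles come with a chosen direction of traversal, and we call them \emph{directed} if the outcome agrees with this direction on every edge.

To generate the audiences, give each value $v$ an independent \emph{label} $x_v$ drawn from the uniform measure $\nu$ on $[0,1]^n$, and let agent $i$ rank the values by their $i$-th coordinates. A voting function $f$ then defines the kernel $T_f(x,y)=\one[f(\operatorname{sign}(x-y))=1]$, which we also regard as an operator on $L^2(\nu)$. Almost everywhere it satisfies
\begin{equation}\label{eq:tour}
T(x,y)+T(y,x)=1,
\end{equation}
and its adjoint is $T_{-f}$. A path whose edges have kernels $T_1,\dots,T_j$ is directed with probability $\langle\one,T_1\cdots T_j\one\rangle$. Given that its ends have labels $x$ and $y$, the probability is $(T_1\cdots T_j)(x,y)$.

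\subsection{Properties of voting functions}

We need three ways of describing a voting function: its distance from dictatorship, the influence of individual agents, and its tendency to direct long paths.

\begin{definition}
Let $f$ be a voting function, with Fourier coefficients $\hat f(S)$.
\begin{itemize}
\item $\dist(f)$ is the least of the $2n$ probabilities $\Pr[f(\xi)\neq\xi_i]$ and $\Pr[f(\xi)\neq-\xi_i]$, for uniform $\xi$. We call $f$ \emph{$\varepsilon$-far} if $\dist(f)\ge\varepsilon$.
\item $f$ is \emph{$\tau$-diffuse} if $\sum_{S\ni i,\,|S|\le1/\tau}\hat f(S)^2\le\tau$ for every agent $i$.
\item The \emph{exponent} of $f$ is $\lambda(f)=\lim_j p_j^{1/j}$, where $p_j=\langle\one,T_f^j\one\rangle$.
\end{itemize}
\end{definition}

A function is $\tau$-diffuse if every agent is pivotal with probability at most $\tau$. An anonymous function is $\tau$-diffuse when $n\ge\tau^{-2}$, since the $n$ sums are then equal and total at most $1/\tau$.

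Deleting an edge of a path leaves two independent parts, so $p_{i+j+1}\le p_ip_j$. Hence the limit exists, and
\begin{equation}\label{eq:inf}
\lambda(f)=\inf_j p_j^{1/(j+1)}.
\end{equation}
Since $p_j\le\|T_f^j\|\le p_{j-2}$, the exponent is the spectral radius of $T_f$.

One agent's votes on consecutive edges of a path have correlation $-1/3$, and her votes on disjoint edges are independent. As in \cite{Mossel10}, the same covariances are realised by $\zeta_r=(z_{r-1}-z_r+w_r)/\sqrt3$, with independent standard Gaussians $z_r,w_r$. Put
\[
p_j^*=\Pr[\zeta_1,\dots,\zeta_j\ge0],\qquad \lambda^*=\inf_j\,(p_j^*)^{1/(j+1)}.
\]
As above, $\lambda^*$ is the spectral radius of the kernel $T_*(z,z')=\Phi(z-z')$ on the Gaussian line, where $\Phi$ is the normal distribution function. This kernel also satisfies \eqref{eq:tour}.

\begin{proposition}\label{prop:exp}
\begin{enumerate}
\item Under the neutral rule $F$ based on $f$, a cycle of length $\ell$ is directed with probability at most $\lambda(f)^{\ell-2}/2$. Hence $\fail(G,F)\le s^{-2}Z_G(s)$ for every positive $s\ge\lambda(f)$.
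\item We have $\lambda(f)<1/2$ for every $f$, and $0.34<\lambda^*<1/2$. For majority with odd $n$, $\limsup_n\lambda(\Maj_n)\le\lambda^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The probability is $\operatorname{tr}T_f^\ell$, the sum of the $\ell$-th powers of the eigenvalues. By Weyl's inequality their squared moduli sum to at most $\iint T_f^2=1/2$. Now add over all cycles and both directions.

(2) Let $T$ be $T_f$ or $T_*$. If its spectral radius $\lambda$ is positive, the Krein--Rutman theorem gives a real eigenfunction $r$ for $\lambda$. By \eqref{eq:tour}, $\lambda\|r\|^2=\langle r,\one\rangle^2/2$. So $\lambda<1/2$ unless $T\one$ is constant. But $T_*\one(z)=\Phi(z/\sqrt2)$, and $2T_f\one(x)-1$ is the multilinear extension of $f$ evaluated at $2x-1$. Neither is constant.

The lower bound follows the score-variance argument for tournament matrices (cf.\ \cite{Kirkland91}). Write $2T_*=J+S$, where $J$ has kernel $1$ and $S$ is skew. Sheppard's formula gives $\|S\one\|^2=\frac2\pi\arcsin\frac13<0.2164$. For $s>0$ let $r_s=(s-S)^{-1}\one$. By the spectral theorem and Jensen's inequality,
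\[
\langle\one,r_s\rangle=\langle\one,s(s^2+S^*S)^{-1}\one\rangle\ge\frac{s}{s^2+0.2164}.
\]
So $\langle\one,r_s\rangle$ exceeds $1$ at $s=0.68$, and it tends to $0$ as $s\to\infty$. At some $s>0.68$ it equals $1$, and there $2T_*r_s=sr_s$.

Finally, $p_j(\Maj_n)\to p_j^*$ by the central limit theorem, and \eqref{eq:inf} gives the last claim.
\end{proof}

\section{Impossibility Results}

Our aim is a converse to the union bound of Proposition~\ref{prop:exp}. It will take the following form.

\begin{definition}[Fragility]
Let $0<t<1/2$. A class of pairs $(G,F)$ is \emph{$t$-fragile} if there is $c>0$, and for every $\eta>0$ there are $N$ and $\delta>0$, such that every pair in the class satisfies:
\begin{enumerate}
\item[(a)] $\fail(G,F)\ge c\min\{1,Z_G(t)\}$;
\item[(b)] $\fail(G,F)\ge1-\eta$, if $Z_{G-S}(t)\ge N$ for every set $S$ of at most $N$ values;
\item[(c)] $\fail(G,F)\ge1-\eta$, if $G$ has average degree at least $1+1/t$ and maximum degree at most $\delta m$.
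\end{enumerate}
\end{definition}

The constants may not depend on the graph or on the number of agents. We first show that long paths can be directed almost regardless of the labels at their ends. This bounds the dependence between two cycles in terms of their overlap. We then control overlaps in an arbitrary graph.

\subsection{Paths and cycles of conflicts}

We start from the case of three values.

\begin{theorem}[\cite{Kalai02}]\label{thm:kalai}
There is an absolute constant $c_K>0$ such that a rule on a triangle whose voting functions are $\varepsilon$-far fails with probability at least $c_K\varepsilon$.
\end{theorem}

Reversing all audiences shows that the two directions of the triangle are equally likely. We will also use the following consequence of \eqref{eq:tour}, valid on any probability space:
\begin{equation}\label{eq:score}
\nu\{x\in A: T\one_A(x)<\delta\}\le2\delta\qquad\text{for every set $A$ and every }\delta>0.
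\end{equation}
Indeed, this set $X$ satisfies $\nu(X)^2/2=\langle\one_X,T\one_X\rangle\le\delta\nu(X)$.

\begin{lemma}\label{lem:short}
For all $\varepsilon>0$ and $\ell\ge3$ there is $a>0$ such that every cycle of length $\ell$ with $\varepsilon$-far functions is directed with probability at least $a$.
\end{lemma}

\begin{proof}
Take three consecutive edges with kernels $T,T',T''$, and let $y,z$ be the labels of the middle edge. Put $P_{yz}=\{x:T(x,y)T''(z,x)=1\}$. By Theorem~\ref{thm:kalai}, $\E[T'(y,z)\nu(P_{yz})]\ge c_K\varepsilon/2$.

The cycle is directed if $T'(y,z)=1$, the other $\ell-2$ labels lie in $P_{yz}$, and the path on these $\ell-2$ values is directed. Given the first two conditions, the third has probability at least $(4\ell)^{-\ell}/2$. This follows by applying \eqref{eq:score} once per edge, on the space $P_{yz}$ and with $\delta=1/(4\ell)$. By Jensen's inequality we can take $a=(c_K\varepsilon/2)^{\ell-2}(4\ell)^{-\ell}/2$.
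\end{proof}

The next lemma says that the ranks of a value among three values do not reveal too much about its label.

\begin{lemma}\label{lem:rhc}
There is an absolute constant $q$ with the following property. Let $x,y,z$ be independent labels, and let $W_i\in\{0,1,2\}$ be the number of $y_i,z_i$ that lie below $x_i$. Then $\Pr[x\in A,\,W\in D]\ge(\nu(A)\Pr[W\in D])^q$ for all $A$ and $D$.
\end{lemma}

\begin{proof}
First let $n=1$. For $h:\{0,1,2\}\to[0,\infty)$ with $\E h(W)=1$, put $H(x)=\E[h(W)\mid x]$. We claim that $\|H\|_{-p}\ge\|h\|_p$ for some $p>0$ and all such $h$. Decreasing $p$ preserves this inequality.

No non-constant $h(W)$ is a function of $x$, so by finite dimensionality $\Var H\le\rho\Var h$ for some $\rho<1$. Fix $p<1/2$ with $(1+p)\rho<1-p$. As $h\to\one$,
\[
\E h^p=1-(1+o(1))\tfrac{p(1-p)}2\Var h,\qquad \E H^{-p}=1+(1+o(1))\tfrac{p(1+p)}2\Var H.
\]
So the inequality holds in a neighbourhood of $\one$. For any other $h$, its two sides tend to the geometric means of $H$ and $h$ as $p\to0$. By strict Jensen, it therefore holds strictly for small $p$. Both sides are continuous in $h$ for $p<1/2$, because $H(x)\ge\min\{x,1-x\}^2$. Compactness proves the claim.

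With $s=p/(1+p)$, the reverse H\"older inequality now gives $\E[g(x)h(W)]\ge\|g\|_s\|h\|_s$ for all $g,h\ge0$. This extends to all $n$ by applying it one coordinate at a time. Take indicator functions and $q=1/s$.
\end{proof}

Under a dictatorship, the labels split into an upper and a lower half with no edge leading upwards. Away from dictatorships there is no such split, even approximately.

\begin{lemma}\label{lem:cut}
For all $\varepsilon,\alpha>0$ there is $\delta>0$ such that $\langle\one_{A^c},T_f\one_A\rangle\ge\delta$ whenever $f$ is $\varepsilon$-far and $\alpha\le\nu(A)\le1-\alpha$.
\end{lemma}

\begin{proof}
Use $f$ on a triangle with labels $x,y,z$, and let $\sigma$ be the profile of audiences on it. The outcome depends only on $\sigma$, and it is cyclic with probability at least $a=c_K\varepsilon$. Put $u=\Pr[x\in A\mid\sigma]$ and $v=\Pr[y\in A\mid\sigma]$. The number $u$ is a function of $W$. Let $\beta=(\alpha a/4)^q$. Lemma~\ref{lem:rhc}, with $D=\{u<\beta\}$, gives $\Pr[u<\beta]\le a/4$. Likewise $\Pr[1-u<\beta]\le a/4$.

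Given $\sigma$, the pairs $(x_i,y_i)$ are independent, and each consists of two order statistics of three uniform variables. Such a pair has maximal correlation at most $1/\sqrt3<2/3$ \cite{SM85}, and this bound passes to independent products \cite{Wit75}. Hence
\[
\Pr[\one_A(x)\ne\one_A(y)\mid\sigma]\ge u(1-v)+v(1-u)-\tfrac43\sqrt{u(1-u)v(1-v)}\ge\tfrac13\min\{u,1-u\}.
\]
So with probability at least $a\beta/6$ the triangle is cyclic and has labels in both $A$ and $A^c$. It then has an edge from $A^c$ to $A$. There are six ordered pairs of vertices, so $\delta=a\beta/36$ works.
\end{proof}

\begin{lemma}\label{lem:glue}
For all $\varepsilon>0$ and $0<\alpha\le1/16$ there are $h$ and $0<c<1/2$ with the following property. If $j\ge h$, the kernels $T_1,\dots,T_j$ come from $\varepsilon$-far functions, and $\nu(B)\ge\alpha$, then $T_1\cdots T_j\one_B\ge c^j$ on a set of measure at least $1-\alpha$.
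\end{lemma}

\begin{proof}
Take $\delta\le\alpha$ from Lemma~\ref{lem:cut} for $\alpha/2$, and let $c=\delta/8$. For one kernel $T$ put $B'=\{T\one_B\ge c\}$. By \eqref{eq:score}, $\nu(B\setminus B')\le\delta/4$. If $\nu(B)\le1-\alpha/2$, then $\nu(B'\setminus B)\ge\delta-c$, and so $\nu(B')\ge\nu(B)+\delta/2$. Otherwise $\nu(B')\ge1-\alpha$. On iterating, the measure reaches $1-\alpha$ within $h=\lceil2/\delta\rceil$ steps and never falls below it again.
\end{proof}

We can now fix the labels at both ends of a path while losing arbitrarily little in the exponential rate.

\begin{lemma}\label{lem:bridge}
Let $\varepsilon>0$ and $0<\theta<\mu\le1/2$, and let $j$ be large in terms of these. Suppose that $T_1,\dots,T_j$ come from $\varepsilon$-far functions and $\langle\one,T_1\cdots T_j\one\rangle\ge\mu^{j+1}$. Then there are sets $A,B$ of measure at least $3/4$ such that $(T_1\cdots T_j)(x,y)\ge2\theta^j$ for all $x\in A$ and $y\in B$.
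\end{lemma}

\begin{proof}
Let $c_0$ be the constant of Lemma~\ref{lem:glue} for $1/16$. Choose $0<\gamma\le1/4$ with $c_0^{2\gamma}\mu>\theta$. Let $h,c$ be the constants of that lemma for $\alpha=\theta^{2/\gamma}/2$. Put $s=\lceil\gamma j\rceil$ and $\kappa=c^hc_0^s/2$. For large $j$,
\begin{equation}\label{eq:kappa}
(\kappa/16)^2\mu^{j+1}\ge2\theta^j.
\end{equation}

\emph{Claim.} Let $0\le g_0\le1$, and let $g_i$ be obtained from $g_{i-1}$ by applying the kernel of an $\varepsilon$-far function. If $\|g_s\|_1\ge\theta^j$, then $g_s\ge\kappa\|g_s\|_1$ on a set of measure at least $15/16$.

To see this, note that $\|g_i\|_\infty\le\|g_{i-1}\|_1$. The ratios $\|g_i\|_1/\|g_{i-1}\|_1$ are thus at most $1$, and their product is at least $\theta^j$. So one with $i\le\lceil s/2\rceil$ is at least $2\alpha$. For this $i$ we have $\|g_i\|_\infty\le\|g_i\|_1/(2\alpha)$, and hence $g_i\ge\|g_i\|_1/2\ge\|g_s\|_1/2$ on a set of measure at least $\alpha$. Apply Lemma~\ref{lem:glue} with $\alpha$ to the next $h$ kernels, and with $1/16$ to the remaining $s-i-h$. The claim follows.

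Let $A=\{T_1\one\ge1/8\}$ and $B=\{T_j^*\one\ge1/8\}$. Both have measure at least $3/4$ by \eqref{eq:score}. The claim applies with $g_s=T_2\cdots T_j\one$, whose integral is at least $\mu^{j+1}$. So for $x\in A$ we get $T_1\cdots T_j\one(x)\ge(\kappa/16)\mu^{j+1}$.

Fix such an $x$. The function $z\mapsto(T_1\cdots T_{j-1})(x,z)$ has integral at least $(\kappa/16)\mu^{j+1}\ge\theta^j$. It arises from $T_1(x,\cdot)$ by applying $T_2^*,\dots,T_{j-1}^*$, so the claim applies to it as well. Integrating it against $T_j(\cdot,y)$ for $y\in B$, and using \eqref{eq:kappa}, gives the result.
\end{proof}

To describe overlaps, fix $\theta$ and $K\ge1$. For a path or cycle $\Gamma$ and a set $U$ of values, put
\[
\cost(\Gamma,U)=\min\prod_i K\theta^{-|\sigma_i|}.
\]
The minimum is over families of subpaths $\sigma_i$ of $\Gamma$, single vertices allowed, that cover the vertices of $\Gamma$ in $U$. The cost is $1$ if $\Gamma$ misses $U$, and it is monotone in $U$.

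\begin{definition}[Witness]
A \emph{$(K,\theta)$-witness} for a cycle $C$ is a function $Y_C\ge0$ of the labels on $C$ that has mean $1$, vanishes unless $C$ is directed, and satisfies $\E[Y_C\mid\text{labels on }U]\le\cost(C,U)$ for every $U$.
\end{definition}

Two consequences will be used. First, $\E[Y_CY_{C'}]\le\cost(C,U)$ whenever $U$ contains all common vertices of $C$ and $C'$. Second, $Y_C\le K\theta^{-|C|}$, so $C$ is directed with probability at least $\theta^{|C|}/K$.

\begin{lemma}\label{lem:witness}
Let $\varepsilon>0$ and $0<\theta<\mu\le1/2$. For every sufficiently large $k$ there is $K$ with the following property. Suppose that all functions of a rule are $\varepsilon$-far, and that every path with $j\in[k,2k)$ edges is directed with probability at least $\mu^{j+1}$. Then every cycle has a $(K,\theta)$-witness.
\end{lemma}

\begin{proof}
If $|C|<2k$, divide the indicator that $C$ is directed by its mean. This is bounded by Lemma~\ref{lem:short}, and we take $K$ above the bound.

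Otherwise cut $C$ into at least two \emph{blocks} with lengths in $[k,2k)$, and apply Lemma~\ref{lem:bridge} to each. At a cut vertex $v$, let $Q_v$ be the intersection of the set $B$ of the incoming block with the set $A$ of the outgoing block. Then $\nu(Q_v)\ge1/2$. Define
\[
Y_C=\prod_{\text{cut vertices }v}\frac{\one[x_v\in Q_v]}{\nu(Q_v)}\ \prod_{\text{blocks }\pi}\frac{\one[\pi\text{ is directed}]}{\Pr[\pi\text{ is directed}\mid\text{labels of its ends}]},
\]
read as $0$ if the first product vanishes. Integrating first over the interiors of the blocks shows that $\E Y_C=1$.

Let $r$ subpaths of total length $s$ cover the vertices of $C$ in $U$. Suppose that they meet $b$ blocks. These blocks have total length at most $s+4kr$ and contain at most $b+r$ cut vertices. Condition on all their labels. The factors of the other blocks, and then those of the other cut vertices, integrate to $1$. What remains is at most $2^{b+r}\,2^{-b}\theta^{-s-4kr}$. So any $K\ge2\theta^{-4k}$ suffices.
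\end{proof}

\subsection{Overlapping cycles}

Throughout this subsection we fix $0<t<\theta\le1/2$ and $K\ge1$, and constants may depend on them.

A \emph{route} of length $s\ge1$ is a sequence $v_0,\dots,v_s$ that traverses a path or, if $v_0=v_s$, a cycle. The \emph{depth} of position $i$ is $\min\{i,s-i\}$. Put
\[
b(s)=6\,t^{-s}e^{-\sqrt s},
\]
so that $b(s)\ge4$. A graph is \emph{thin up to $\ell$} if, for every $s\le\ell$, at most $b(s)$ routes of length $s$ have any given first and last vertex. It is \emph{thin} if this holds for all $\ell$.

The factor $e^{-\sqrt s}$ makes it expensive for a route to pass through a prescribed vertex. In a thin graph this will let us apply the second moment method to the family of all cycles. In a graph that is not thin, we will apply it to the routes of the shortest length at which thinness fails. Both cases rest on one estimate.

\begin{lemma}\label{lem:count}
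There are $R_0$ and $c_1$ such that the following holds for all integers $R\ge R_0$. Let $H$ be thin up to $\ell$, let $S$ meet every cycle of $H$ of length at most $2R$, and let $|U|\le R^{10}$. Then
\[
\sum_\Gamma t^\ell\cost(\Gamma,U)\le\exp(c_1R^3-\sqrt\ell),
\]
where $\Gamma$ ranges over the routes of length $\ell$ in $H$ that have both ends in $U$ and no vertex of $S$ at depth $R^3$ or more.
\end{lemma}

\begin{proof}
Define $\beta>0$ by $e^{-3\beta}=t/\theta$, and take $R$ so large that $R^{20/R}\le e^\beta$.

Mark the positions of depth at least $R^3$ at which $\Gamma$ visits $U$. Join consecutive marks that are at most $R$ apart. This produces $j\ge0$ subpaths, called \emph{runs}, of lengths $s_1,\dots,s_j\ge0$. The rest of $\Gamma$ consists of \emph{gaps} of lengths $g_0,\dots,g_j$. If $j\ge1$, all gaps are longer than $R$. Covering the two ends and the runs gives
\[
\cost(\Gamma,U)\le K^2\theta^{-2R^3}\prod_iK\theta^{-s_i}.
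\]

Runs lie in $H-S$, where two vertices are joined by at most one path of length at most $R$. Traverse a run of length $s$ by jumping each time to the farthest mark within $R$ steps. Two consecutive jumps advance by more than $R$. So the run is determined by a list of $\lfloor2+2s/R\rfloor$ elements of $U$, and there are at most $R^{20}e^{\beta s}$ runs of length $s$. Once the runs and the two ends of $\Gamma$ are chosen, a gap of length $g$ can be filled in at most $b(g)$ ways. The routes with prescribed $j$, $s_i$ and $g_i$ therefore contribute at most
\[
R^{20}K^2\theta^{-2R^3}\prod_{i=1}^jKR^{20}e^{-2\beta s_i}\prod_{i=0}^j6e^{-\sqrt{g_i}}.
\]

Let $g_*$ be a longest gap. By concavity of the square root, and since $\sqrt s\le\beta s+1/(4\beta)$,
\[
\sqrt\ell\le\sqrt{g_*}+\tfrac12\sum_{i\ne*}\sqrt{g_i}+\beta\sum_is_i+\frac1{4\beta}.
\]
The length $g_*$ is determined by the other lengths, and its index can be chosen in $j+1$ ways. The whole sum is thus at most
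\[
6R^{20}K^2\theta^{-2R^3}e^{1/(4\beta)}e^{-\sqrt\ell}\sum_{j\ge0}(j+1)\omega^j,
\qquad\text{where }\ \omega=\frac{6KR^{20}}{1-e^{-\beta}}\sum_{g>R}e^{-\sqrt g/2}.
\]
For large $R$ we have $\omega\le1/2$, and the lemma follows.
\end{proof}

Write $R(i)=\lceil(4i+6)^{1/10}\rceil$, and note that $R(i)^3=o(\sqrt i)$.

\begin{lemma}\label{lem:thin}
There is $\Lambda$ such that, if $H$ is thin and all its cycles have $(K,\theta)$-witnesses, then $H$ has a directed cycle with probability at least $Z_H(t)/(Z_H(t)+\Lambda)$.
\end{lemma}

\begin{proof}
Assume that $Z=Z_H(t)>0$. Let $S_r$ be the set of vertices on cycles of length at most $2r$, so that $|S_r|\le2rt^{-2r}Z$. Discard every cycle of length $\ell\ge\ell_0$ that meets $S_{R(\ell)}$. By thinness, the discarded cycles contribute at most $\sum_{\ell\ge\ell_0}6|S_{R(\ell)}|e^{-\sqrt\ell}$ to $Z$. Choose the constant $\ell_0$ so that this is at most $Z/2$ and $R(\ell_0)\ge R_0$.

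Let $X=\sum t^{|C|}Y_C$ over the remaining cycles. Then $\E X\ge Z/2$. Fix a remaining cycle $C'$ with vertex set $U$, and let $\ell\ge|C'|$. Consider the sum of $t^\ell\E[Y_CY_{C'}]$ over the remaining cycles $C$ of length $\ell$ that meet $U$. For $\ell\ge\ell_0$ it is at most $\exp(c_1R(\ell)^3-\sqrt\ell)$, by Lemma~\ref{lem:count} applied to $C$ rooted in $U$. For $\ell<\ell_0$ it is at most $6\ell K\theta^{-\ell}$, by thinness. These bounds have a finite sum over $\ell$.

Disjoint cycles have independent witnesses, so $\Var X\le(\Lambda/2)\E X$ for a constant $\Lambda$. Finally, $\Pr[X>0]\ge(\E X)^2/\E X^2\ge Z/(Z+\Lambda)$.
\end{proof}

\begin{proposition}\label{prop:second}
There is $c>0$, and for every $\eta>0$ there is $N$, such that the following holds whenever all cycles of $G$ have $(K,\theta)$-witnesses.
\begin{enumerate}
\item $\fail(G,F)\ge c\min\{1,Z_G(t)\}$.
\item Suppose that for every set $S$ of at most $N$ values, either $G-S$ is not thin or $Z_{G-S}(t)\ge N$. Then $\fail(G,F)\ge1-\eta$.
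\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Short cycles.} Let $M=1$ for (1). For (2), assume that $\eta<1$ and let $M=\ln(1/\eta)$. Repeatedly select a shortest cycle that is vertex-disjoint from those already selected. Let $S_r$ be the vertex set of the selected cycles of length at most $2r$. These sets increase with $r$, and $S_r$ meets every cycle of length at most $2r$.

If for some $r$ at least $MK\theta^{-2r}$ selected cycles have length at most $2r$, then by independence one of them is directed with probability at least $1-e^{-M}$, and we are done. So we assume that $|S_r|\le2rMK\theta^{-2r}$ for all $r$. Using this bound, choose $R_1\ge R_0$, depending on $M$, such that
\begin{equation}\label{eq:R1}
\sum_{i\ge R_1^3}12\,|S_{\lfloor i^{1/3}\rfloor}|\,e^{-\sqrt i/2}\le\frac12 .
\end{equation}

\emph{A random route.} Let $H$ be a subgraph of $G$ that is not thin. Let $L$ be least such that more than $b(L)$ routes of length $L$ lead from some $u$ to some $v$ in $H$. Then $H$ is thin up to $L-1$. For $1\le i\le L/2$ we have
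\begin{equation}\label{eq:sqrt}
\sqrt i+\sqrt{L-i}\ge\sqrt L+\sqrt i/2 .
\end{equation}
So the fraction of these routes with a given vertex at depth $i$ is at most $2b(i)b(L-i)/b(L)\le12e^{-\sqrt i/2}$. Discard the routes that have a vertex of $S_{\lfloor i^{1/3}\rfloor}$ at some depth $i\ge R_1^3$. By \eqref{eq:R1}, more than $b(L)/2\ge2$ routes remain. Let $\Gamma$ be uniform among them.

We claim that for a constant $c_2$, all $R\ge R_1$, all $U$ with $|U|\le R^{10}-2$, and all $i\ge0$,
\begin{equation}\label{eq:route}
\E\cost(\Gamma,U)\le e^{c_2R^3},\qquad
\E\big[\cost(\Gamma,U)\,\one[\Gamma\text{ visits $U$ at depth }i]\big]\le e^{c_2R^3-\sqrt i/2}.
\end{equation}
For $i\ge1$, split $\Gamma$ at the visit, which is at position $i$ or $L-i$. Neither piece has a vertex of $S_R$ at its own depth $R^3$ or more. So Lemma~\ref{lem:count} applies to both pieces with the set $U\cup\{u,v\}$. Dividing by $t^Lb(L)/2$ and using \eqref{eq:sqrt} bounds the second expectation by $\exp(2c_1R^3-\sqrt i/2)$. A route that visits $U$ at no positive depth costs at most $K^2$. Summing over $i\ge1$ therefore gives the first bound, which also covers $i=0$.

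\emph{A random cycle.} Draw a uniform pair $(\Gamma_1,\Gamma_2)$ of distinct remaining routes. Its law is at most twice that of an independent pair. If $u=v$, let $C$ be the cycle $\Gamma_1$. Otherwise let $C$ be a cycle made of a subpath of $\Gamma_1$ and a subpath of $\Gamma_2$. In both cases
\[
\cost(C,U)\le\cost(\Gamma_1,U)\cost(\Gamma_2,U).
\]
Let $X_H$ be the average of $Y_C$ over this draw. It is a function of the labels with mean $1$, and it is positive only if the outcome has a directed cycle.

Let $H'$ be any subgraph that is not thin, possibly $H$ itself, and draw $\Gamma_1',\Gamma_2',C'$ in it independently. If $\Gamma_1\cup\Gamma_2$ and $\Gamma_1'\cup\Gamma_2'$ are disjoint, then $\E[Y_CY_{C'}]=1$. Otherwise let $I$ be the greatest depth at which one of the four routes visits a vertex common to the two unions.

Suppose that $I=i$ is attained on $\Gamma_1$. Let $U$ consist of the at most $4i+4$ vertices that $\Gamma_1'$ and $\Gamma_2'$ visit at depth at most $i$. Then $U$ contains all common vertices, so $\E[Y_CY_{C'}]\le\cost(C,U)$, and $\Gamma_1$ visits $U$ at depth $i$. Condition on $\Gamma_1',\Gamma_2'$ and apply \eqref{eq:route} to $\Gamma_1$ and $\Gamma_2$. The other three cases are symmetric. So the draws with $I=i$ contribute at most
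\[
w_i=8\exp\big(2c_2\max\{R_1,R(i)\}^3-\sqrt i/2\big)
\]
to $\E[X_HX_{H'}]$. In particular $\E X_H^2\le\Lambda':=1+\sum_iw_i<\infty$.

\emph{Proof of (1).} If $G$ is thin, use Lemma~\ref{lem:thin}. Otherwise $\Pr[X_G>0]\ge1/\Lambda'$.

\emph{Proof of (2).} Choose $i_1$ with $\sum_{i>i_1}w_i\le\eta/3$. Put $n_1=4i_1+4$, $K_1=(K\theta^{-i_1})^4$ and $\rho=\eta/(3K_1n_1)$. Call a vertex \emph{popular} for $H$ if, with probability greater than $\rho$, one of $\Gamma_1,\Gamma_2$ visits it at depth at most $i_1$. There are at most $n_1/\rho$ popular vertices.

Suppose that $H'$ contains none of them. Then the two unions meet with $I\le i_1$ with probability at most $n_1\rho$, and in that event $\E[Y_CY_{C'}]\le K_1$. Hence $\E[X_HX_{H'}]\le1+2\eta/3$.

Let $h=\lceil3\Lambda'/\eta\rceil$ and $N=\max\{hn_1/\rho,\Lambda/\eta\}$. Start with $H_1=G$, and obtain $H_{r+1}$ from $H_r$ by deleting its popular vertices. If some $H_r$ with $r\le h$ is thin, then $Z_{H_r}(t)\ge N$ and Lemma~\ref{lem:thin} finishes the proof. Otherwise the average of $X_{H_1},\dots,X_{H_h}$ has mean $1$ and variance at most $\Lambda'/h+2\eta/3\le\eta$. By Chebyshev's inequality it vanishes with probability at most $\eta$.
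\end{proof}

It remains to connect thinness to the average degree. We use the entropy of non-backtracking walks, following \cite{AHL02}.

\begin{lemma}\label{lem:degree}
Let $d>1+1/t$ and $N>0$. If $m$ is large enough, every thin graph $H$ on $m$ vertices with $Z_H(t)\le N$ has average degree less than $d$.
\end{lemma}

\begin{proof}
Suppose not, and fix $d'$ with $d>d'>1+1/t>3$. Let $R=\lfloor\sqrt{\ln m}\rfloor$. There are at most $Nt^{-2R}=o(m)$ cycles of length at most $2R$. Delete one edge from each, and pass to a vertex-minimal subgraph of average degree at least $d'$. Since $d'>3$, this subgraph has minimum degree at least $2$ and no two adjacent vertices of degree $2$.

Run a non-backtracking random walk $v_0,\dots,v_s$ in it, with $s=\lceil\ln^2m\rceil$, starting from a uniform directed edge. Each of its steps traverses a uniform directed edge. As $x\ln(x-1)$ is convex on $[2,\infty)$, the entropy of the walk is at least
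\[
(s-1)\,\frac{\sum_v\deg(v)\ln(\deg(v)-1)}{\sum_v\deg(v)}\ge(s-1)\ln(d'-1).
\]

If $v_i=v_j$ with $i<j$, then $j-i>2R$. Given the walk up to time $j-R$, at most one continuation of length $R$ ends at $v_i$, and it has probability at most $2^{-\lfloor R/2\rfloor}$. So the walk is a path except with probability $s^22^{-\lfloor R/2\rfloor}$. By thinness its entropy is at most
\[
\ln2+\ln(m^2b(s))+s^22^{-\lfloor R/2\rfloor}(s+1)\ln m\le s\ln(1/t)+o(s).
\]
This contradicts $d'-1>1/t$.
\end{proof}

\subsection{Rules without influential agents}

We next show that, asymptotically, no diffuse functions make a directed path less likely than majority does. We use Mossel's invariance principle in the following form.

\begin{theorem}[\cite{Mossel10}; see also \cite{IM12}]\label{thm:inv}
Fix a mean-zero distribution with full support on $\{-1,1\}^j$, and the centred Gaussian distribution on $\mathbb R^j$ with the same covariance. Form $\xi_1,\dots,\xi_j\in\{-1,1\}^n$ and $\zeta_1,\dots,\zeta_j\in\mathbb R^n$ from $n$ independent samples of each. For every $\gamma>0$ there is $\tau>0$, independent of $n$, such that for all $\tau$-diffuse voting functions $f_1,\dots,f_j$ there are $g_r:\mathbb R^n\to[0,1]$ of Gaussian mean $1/2$ with
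\[
\Big|\Pr[f_r(\xi_r)=1\text{ for all }r]-\E\prod_rg_r(\zeta_r)\Big|\le\gamma.
\]
\end{theorem}

This combines the smoothing lemma \cite[Lemma~6.2]{Mossel10} with the multidimensional invariance principle. One obtains $g_r$ from $(1+f_r)/2$ by applying a small noise, truncating to low degree and clipping to $[0,1]$. All three operations preserve the identity $g(-x)=1-g(x)$, which gives the mean.

The proof of the next lemma is the interpolation of Neeman \cite{Neeman14}. His inequality is for non-negative correlations, and here it is reversed.

\begin{lemma}\label{lem:gauss}
For all $j$ and $\gamma>0$ there is $\tau>0$ such that every path of $j$ edges with $\tau$-diffuse functions is directed with probability at least $p_j^*-\gamma$.
\end{lemma}

\begin{proof}
An audience can orient a path in any way, so Theorem~\ref{thm:inv} applies. The covariance matrix $M$ is positive definite, with unit diagonal and non-positive entries elsewhere. It suffices to prove that $\E\prod_rg_r(\zeta_r)\ge p_j^*$. By approximation we may assume that the $g_r$ stay away from $0$ and $1$.

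Let $H(a)$ be the distribution function of the centred Gaussian law on $\mathbb R^j$ with covariance $M$, and let subscripts on $H$ denote partial derivatives. Then $H_{rs}\ge0$ for $r\ne s$. The density $p$ satisfies $\sum_sM_{rs}\partial_sp=-x_rp$, and integration gives
\[
H_{rr}+a_rH_r=-\sum_{s\ne r}M_{rs}H_{rs}.
\]
Put $J(u)=H(a)$, where $a_r=\Phi^{-1}(u_r)$.

Realise $\zeta_r$ as the value at time $1$ of an $n$-dimensional Brownian motion $B_r$, the motions being correlated according to $M$. Let $u_r$ be the martingale of conditional expectations of $g_r(\zeta_r)$. Write $du_r=v_r\cdot dB_r$ and $y_r=v_r/\Phi'(a_r)$. By It\^o's formula and the identity above, the drift of $J(u)$ is
\[
\frac12\sum_{r\ne s}M_{rs}H_{rs}\big(\langle y_r,y_s\rangle-|y_r|^2\big)=-\frac12\sum_{r<s}M_{rs}H_{rs}|y_r-y_s|^2\ge0.
\]
So $\E J(g_1(\zeta_1),\dots,g_j(\zeta_j))\ge J(\frac12,\dots,\frac12)=p_j^*$. Slepian's inequality gives $J(u)\le\prod_ru_r$, which completes the proof.
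\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Each of the following classes, taken over all value graphs and all numbers of agents, is $t$-fragile.
\begin{enumerate}
\item For any $\varepsilon>0$ and a suitable $t=t(\varepsilon)>0$: the rules all of whose functions are $\varepsilon$-far.
\item For any $0<t<\mu\le1/2$: the neutral rules with $\lambda(f)\ge\mu$.
\item For any $0<t<\lambda^*$ and a suitable $\tau=\tau(t)>0$: the rules all of whose functions are $\tau$-diffuse.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we will have some $\mu>t$, and we choose $t<t'<\theta<\mu$. We first verify the hypotheses of Lemma~\ref{lem:witness}.

(1) Let $\mu$ be the constant $c$ of Lemma~\ref{lem:glue} for $\alpha=1/16$, and let $t=\mu/2$. A path with $j\ge h$ edges is directed with probability at least $\frac{15}{16}\mu^j\ge\mu^{j+1}$.

(2) By \eqref{eq:inf}, $p_j\ge\mu^{j+1}$ for all $j$. Comparison with the nearest dictatorship or inverse dictatorship gives $p_j\le1/(j+1)!+j\dist(f)$. Taking $j$ large shows that $f$ is $\varepsilon$-far for some $\varepsilon=\varepsilon(\mu)>0$.

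(3) Take $\mu\in(t,\lambda^*)$. For $\tau\le1/4$, a $\tau$-diffuse function has $|\hat f(\{i\})|\le1/2$ for all $i$, so it is $1/4$-far. Fix $k$ as in Lemma~\ref{lem:witness} for $\varepsilon=1/4$. Since $p_j^*>\mu^{j+1}$, Lemma~\ref{lem:gauss} gives a $\tau$ that works for all $j\in[k,2k)$.

So in each class all cycles have $(K,\theta)$-witnesses with a common $K$. Proposition~\ref{prop:second} gives (a) and (b).

For (c), let $N$ be given by Proposition~\ref{prop:second} with $t'$ in place of $t$, and fix $d$ with $1+1/t'<d<1+1/t$. The hypotheses of (c) force $m\ge3/\delta$, and deleting at most $N$ values removes at most $N\delta m$ conflicts. For small $\delta$, every such $G-S$ is therefore large and has average degree at least $d$. By Lemma~\ref{lem:degree} with $t'$, it is not thin or has $Z_{G-S}(t')>N$. Proposition~\ref{prop:second}(2) applies.
\end{proof}

Together with Proposition~\ref{prop:exp}, the theorem identifies the frameworks on which a neutral rule can be trusted, up to the boundary case $t=\lambda(f)$.

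\begin{corollary}\label{cor:char}
Let $F$ be neutral, with $\dist(f)>0$. Then $\lambda=\lambda(f)>0$, and for every $0<t<\lambda$ there is $c=c(t,\lambda)>0$ such that every value graph satisfies
\[
c\min\{1,Z_G(t)\}\le\fail(G,F)\le\lambda^{-2}Z_G(\lambda).
\]
Along any sequence of VAFs, the probability of failure thus tends to $0$ if $Z_G(\lambda)\to0$, and only if $Z_G(t)\to0$ for all $0<t<\lambda$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(1) to a single cycle. Failure has positive probability, so $\lambda>0$ by Proposition~\ref{prop:exp}(1). The bounds are Theorem~\ref{thm:main}(2) and Proposition~\ref{prop:exp}(1).
\end{proof}

Similarly, for $t<\lambda^*<s$, all sufficiently diffuse rules fail with probability at least $c\min\{1,Z_G(t)\}$, while majority in a large group fails with probability at most $s^{-2}Z_G(s)$. In this sense, adapting diffuse voting functions to the framework cannot improve on majority.

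The next corollary applies to every rule, whatever its voting functions.

\begin{corollary}\label{cor:edges}
There is an absolute constant $\tau>0$, and for every $\varepsilon>0$ there is $D_\varepsilon$, with the following property. For every $\eta>0$ there is $\delta>0$ such that, if $G$ has maximum degree at most $\delta m$ and the outcome of a rule is justifiable with probability greater than $\eta$, then:
\begin{enumerate}
\item fewer than $D_\varepsilon m$ conflicts have an $\varepsilon$-far function;
\item fewer than $1.98m$ conflicts have a $\tau$-diffuse function.
\end{enumerate}
In particular, if the rule is anonymous and $n\ge\tau^{-2}$, then $G$ has average degree less than $4$.
\end{corollary}

\begin{proof}
Apply property (c) to the spanning subgraph formed by the conflicts in question. For (1) use Theorem~\ref{thm:main}(1), with $2D_\varepsilon=1+1/t(\varepsilon)$. For (2) use Theorem~\ref{thm:main}(3) with $t=0.34$, noting that $1+1/t<3.96$.
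\end{proof}

The assumption on the maximum degree cannot be dropped. The graph $K_{3,m-3}$ has average degree close to $6$. With probability $6^{1-n}$, whatever $m$ is, all agents rank its three central values in the same way. The majority outcome is then acyclic, because any two majorities share an agent.

\section{Sparse debates}

We now turn to frameworks on which voting works. The graphs that we need are those used by Alon and Bachmat \cite{AB06} for random subgraphs. We include the short argument.

\begin{lemma}\label{lem:regular}
Let $d\ge3$ be an integer, $0<s<1/(d-1)$ and $\eta>0$. There are arbitrarily large $2$-connected $d$-regular graphs with $Z_G(s)\le\eta$.
\end{lemma}

\begin{proof}
We use standard facts about the configuration model \cite{Bol01}. The numbers $X_\ell$ of cycles of length $\ell\ge1$ converge jointly to independent Poisson variables, and $\E X_\ell\le(d-1)^\ell$ for all $\ell$. Conditioned on being simple, the graph is $2$-connected with probability tending to $1$.

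Choose $g\ge2$ with $\sum_{\ell>g}((d-1)s)^\ell\le\eta/4$. The probability that $X_1=\dots=X_g=0$ tends to some $q>0$. Choose $L>g$ with $\sum_{\ell>L}((d-1)s)^\ell\le q\eta/8$. By asymptotic independence and Markov's inequality, with probability at least $q/2-o(1)$ we have both $X_1=\dots=X_g=0$ and $\sum_{\ell\le L}X_\ell s^\ell\le\eta/2$. The remaining sum exceeds $\eta/2$ with probability at most $q/4$.
\end{proof}

By Proposition~\ref{prop:exp}, a neutral rule with $(d-1)\lambda(f)<1$ thus succeeds with probability close to $1$ on some large $d$-regular graphs. By Theorem~\ref{thm:main}, one with $(d-1)\lambda(f)>1$ fails with probability close to $1$ on all large $d$-regular graphs. In particular, the number four in Corollary~\ref{cor:edges} cannot be replaced by three.

\begin{theorem}\label{thm:cubic}
For every $\eta>0$ there are arbitrarily large VAFs, with $2$-connected $3$-regular value graphs, on which the majority outcome is justifiable with probability at least $1-\eta$ for every odd number of agents.
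\end{theorem}

\begin{proof}
By Proposition~\ref{prop:exp}(2), $s=\sup_n\lambda(\Maj_n)<1/2$. Use Lemma~\ref{lem:regular} with $d=3$ and $s^2\eta$ in place of $\eta$, followed by Proposition~\ref{prop:exp}(1).
\end{proof}

On these same frameworks, every unanimous and independent rule that is justifiable on \emph{all} profiles is a dictatorship \cite{Terao07}.

For larger degrees a rule must give some agent influence. For neutral rules we can say almost exactly how much.

\begin{theorem}\label{thm:exp}
There is an absolute constant $c_3$ such that the following holds for all $d\ge3$ and $\eta>0$.
\begin{enumerate}
\item There is $\delta>0$ with this property. Let $G$ have average degree at least $d$ and maximum degree at most $\delta m$. If the outcome of the neutral rule based on $f$ is justifiable with probability greater than $\eta$, then $\dist(f)\le c_3d^{5/2}e^{-d}$.
\item If $d$ is an integer, there are a number of agents and a unanimous $f$ with $\dist(f)\ge e^{-d}/2$ whose neutral rule fails with probability at most $\eta$ on arbitrarily large $2$-connected $d$-regular graphs.
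\end{enumerate}
\end{theorem}

\begin{proof}
(1) We may assume that $d$ is large. Let $\mu=1/(d-2)$ and $\varepsilon=\dist(f)$. By Theorem~\ref{thm:main}(2) with $t=1/(d-1)$, we have $\lambda(f)<\mu$. So a $k$-cycle is directed with probability at most $\mu^{k-2}/2$, and Theorem~\ref{thm:kalai} gives $\varepsilon\le\mu/c_K$.

Replacing $f$ by $-f$ reverses all edges. So we may assume that $f$ is at distance $\varepsilon$ from the dictatorship of agent $1$. The set $E=\{w:f(1,w)=-1\}$ then has measure $\varepsilon$. On a cycle $v_1,\dots,v_k$, let $w_i$ be the votes of the other agents on $(v_i,v_{i+1})$ for $i<k$, and let $w$ be their votes on $(v_1,v_k)$. The cycle is directed if agent $1$ has $v_1\succ\dots\succ v_k$, if $w\in E$, and if no $w_i$ lies in $E$.

For $1<i<k-1$, the vector $w_i$ is independent of $w$. For $i=1$ and $i=k-1$ the two are $\frac13$-correlated, so hypercontractivity gives $\Pr[w,w_i\in E]\le\varepsilon^{3/2}$ \cite[Section~9.5]{OD14}. Hence
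\[
\frac{\varepsilon-k\varepsilon^2-2\varepsilon^{3/2}}{k!}\le\frac{\mu^{k-2}}2.
\]
So $\varepsilon\le k!\,\mu^{k-2}$ whenever $\varepsilon\le1/64$ and $k\varepsilon\le1/4$. Taking $k=4$ gives $\varepsilon\le24\mu^2$. This allows us to take $k=\lfloor d-2\rfloor$. Since $k\mu\le1$ and $k!\le e\,k^{k+1/2}e^{-k}$, we obtain $\varepsilon\le e^4d^{5/2}e^{-d}$.

(2) Choose $r$ with $\varepsilon=2^{-r}\in(e^{-d}/2,e^{-d}]$. The agents are agent $1$ and $r$ committees of even size $q$. Let $f(\xi)=-\xi_1$ if the product of the votes in every committee is $-1$, and let $f(\xi)=\xi_1$ otherwise. This is a unanimous voting function with $\dist(f)=\varepsilon$.

On a fixed path, the product of one agent's votes over a non-empty set of edges has mean of absolute value less than $1$. So as $q\to\infty$, the committee products on the different edges become independent and uniform. Therefore $p_j\to\langle\one,T^j\one\rangle$, where $T$ is the kernel on $[0,1]$ that equals $1-\varepsilon$ for $x>y$ and $\varepsilon$ for $x<y$.

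Let $\beta=\ln((1-\varepsilon)/\varepsilon)>d-1$. Direct integration shows that $e^{\beta x}$ is an eigenfunction of $T$ with eigenvalue $(1-2\varepsilon)/\beta<1/(d-1)$. This eigenfunction is bounded above and away from zero, so $\langle\one,T^j\one\rangle^{1/(j+1)}$ tends to the eigenvalue. By \eqref{eq:inf}, $\lambda(f)<1/(d-1)$ for large $q$. Lemma~\ref{lem:regular} and Proposition~\ref{prop:exp}(1) finish the proof.
\end{proof}

\section{Conclusion and Perspectives}

We have asked which value-based frameworks allow a group to vote conflict by conflict and still obtain a justification. For independent, unbiased rules under impartial culture, the answer lies in the cycle generating function of the value graph. Arrow's impossibility does not need short cycles: when no value takes part in a constant fraction of the possible conflicts, a large constant average degree already forces a neutral rule to be nearly dictatorial or inversely dictatorial. Below a threshold that depends on the rule, there are highly connected frameworks on which the impossibility is almost never felt.

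Several questions remain. Corollary~\ref{cor:char} leaves open whether the lower bound holds at $t=\lambda(f)$. Our constant $D_\varepsilon$ for rules that are not neutral is not explicit, and Theorem~\ref{thm:exp} suggests that its true order is $\ln(1/\varepsilon)$. We have not treated biased rules, such as quota rules other than majority, nor correlated audiences or ties between values. Finally, a group may care only about justifying its set of accepted arguments. This is a weaker demand than justifying every attack, and it may tolerate denser debates.

\end{document}
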